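# Distributed Contraction-based Control of Discrete-time Nonlinear Networks without Separable Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time control contraction metric (DCCM) guarantees exponential tracking of every feasible reference, but the associated controller needs the state of the whole plant. Distributed versions have required a separable metric and a sparse gain. This article removes both requirements for networks with finite-range Lipschitz coupling. Any global, uniformly bounded DCCM with a bounded continuous gain is converted into a dynamic controller that uses $r$ rounds of neighbour communication per sample, with no geodesics and no reference preview. On planar, excluded-minor and doubling graphs, for large $r$, the controller keeps the centralised overshoot and loses $O(1/r)$ in the convergence factor, uniformly in the number of units. This order is optimal in the worst case, already on chains. For a class of graphs of bounded degree, a size-independent $r$ suffices for all networks with given constants if and only if the class has Yu's property A.

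**Keywords:** discrete-time nonlinear networks, contraction theory, discrete-time control contraction metric (DCCM), distributed control, property A

## 1. Introduction

A modern plant is a network of nonlinear units, linked by material and energy streams, whose operating targets are revised online. Its control system should track any feasible target without redesign. The communication required at each unit should also stay bounded as the plant grows.

Contraction theory [2] and control contraction metrics [3] address the first requirement. In discrete time, Wei, McCloy and Bao [1, Theorem 2.2] showed that a DCCM with bounds $\alpha_1I\le M\le\alpha_2I$ and rate $\beta$ yields

$$|x_k-x_k^*|\le R\rho^k|x_0-x_0^*|,\qquad R=\sqrt{\alpha_2/\alpha_1},\quad \rho=\sqrt{1-\beta}. \tag{1}$$

Their controller integrates a differential gain along a geodesic of the whole state space. Geodesic-free schemes have been developed [4, 5], but removing the geodesic does not make a dense gain local.

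The closest work on the second requirement is that of Shiromoto, Revay and Manchester [6], in continuous time (see also [7]). They obtain a static distributed controller when the metric is block diagonal, each block depends only on its own unit, and the gain is sparse and locally dependent. These restrictions are conservative even for linear systems. For linear networks of subexponential growth, Shin et al. [8] showed that uniform stabilisability and detectability suffice for near-optimal control of bounded range. They left the nonlinear case open, noting that perturbation arguments are local [8, Remark 3.11]. Recent spatial decay results treat linear-quadratic control [9] and nonlinear optimal control with decoupled dynamics [10].

This article strengthens the theorem of [1] to a distributed one, without imposing any structure on the metric or gain. The DCCM condition is assumed globally, the gain is continuous and bounded, and the coupling between units is Lipschitz and of finite range. Controllers may have memory, and references are revealed one sample at a time. The results are as follows.

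- An explicit distributed controller satisfies (1) with the same $R$ and an explicit factor $\hat\rho$ in place of $\rho$, together with a disturbance bound (Theorem 2.5). Estimate (1) is recovered as a special case.
- On planar, excluded-minor and doubling graphs, $r$ communication rounds give $\hat\rho\le\rho+O(1/r)$, independently of the network size (Proposition 3.1). The worst-case order $1/r$ cannot be improved (Proposition 5.3).
- Among classes of graphs of bounded degree, size-independent communication is always sufficient exactly for those with property A [11]. On every other class there are smooth control-affine networks for which even stability is lost (Theorem 3.3).

The design borrows three ideas: propagating a path through the dynamics [3, 4], overlapping decompositions [12], and localisation by a quadratic partition of unity [13]. The remaining difficulty is that the metric and gain may depend arbitrarily on remote states. It is resolved by letting each patch simulate a fictitious plant that agrees with the real one nearby. The impossibility result uses a theorem of Elek [14], which builds on [15]. It also borrows the ideas of Lipschitz subgraphs of large girth [16] and of constraints that are satisfiable locally but not globally [17].

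Section 2 develops the controller and its convergence analysis. Section 3 gives the conditions on the graph, and Section 4 discusses synthesis and implementation. Section 5 constructs the examples that prove the lower bounds, and Section 6 concludes.

**Notation.** The Euclidean norm is $|\cdot|$ and its induced norm is $\|\cdot\|$. The interconnection graph $G=(\mathcal V,\mathcal E)$ is finite, undirected and connected. Its distance is $d$, its closed balls are $\mathcal B(i,t)$, and diameters are measured in $d$. A function on $\mathcal V$ acts on stacked vectors by multiplying each unit's block by its value at that unit.

## 2. Differential Dynamics based Convergence Analysis of Networks

This section describes the networks and controllers under consideration, and then localises an arbitrary DCCM.

### 2.1. Networks and Discrete-time Control Contraction Metrics

Consider the system

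$$x_{k+1}=h(x_k,u_k)+\nu_k, \tag{2}$$

where $h$ is continuously differentiable and $\nu_k$ is a disturbance. The vectors $x\in\mathbb R^n$ and $u\in\mathbb R^{n_u}$ stack the states $x_i$ and inputs $u_i$ of the units $i\in\mathcal V$. Some units may have no input. The control-affine model of [1] is a special case.

A *feasible reference* satisfies $x^*_{k+1}=h(x_k^*,u_k^*)$. Write $e_k=x_k-x_k^*$, $A=\partial h/\partial x$ and $B=\partial h/\partial u$.

**Definition 2.1** (cf. [1])**.** A symmetric matrix function $M$ is a *DCCM* with continuous gain $K$ and factor $\rho\in[0,1)$ if $\alpha_1I\le M(x)\le\alpha_2I$ for some $\alpha_2\ge\alpha_1>0$ and, for all $(x,u)$,

$$(A+BK(x))^\top M(h(x,u))\,(A+BK(x))\le\rho^2M(x). \tag{3}$$

As in (1), set $R=\sqrt{\alpha_2/\alpha_1}$.

**Definition 2.2.** The network has *range* $\ell\ge1$ and *coupling constants* $(a,b)$ if $h_i$ depends only on the $(x_j,u_j)$ with $d(i,j)\le\ell$ and, for all $i,x,u$,

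$$\sum_jd(i,j)\|A_{ij}\|\le a,\qquad \sum_jd(i,j)\|A_{ji}\|\le a, \tag{4}$$

and the same inequalities hold for $B$ with the bound $b$. Given a bound $\|K(x)\|\le\kappa$, set $\Lambda=a+b\kappa$. We call $(\rho,\alpha_1,\alpha_2,\kappa,\ell,a,b)$ the *constants* of the network.

Diagonal blocks do not enter (4), so the internal dynamics of a unit need not be globally Lipschitz. If each input acts only on its own unit, then $b=0$ and no bound on $K$ is needed.

**Definition 2.3.** A controller has *radius* $r$ if each unit keeps a memory $\mu_{i,k}$, with a fixed initial value, and $(u_{i,k},\mu_{i,k+1})$ is a function of $k$ and of

$$(\mu_{j,k},x_{j,k},x^*_{j,k},u^*_{j,k}),\qquad j\in\mathcal B(i,r).$$

This describes $r$ rounds of neighbour communication per sample. The functions may be designed offline from the full model.

### 2.2. Distributed Contraction-based Control

**Definition 2.4.** An *$(\eta,D)$-partition* of $G$ is a finite family of functions $\chi_\pi:\mathcal V\to[0,1]$, called *patches*, whose supports $S_\pi$ are nonempty and have diameter at most $D$, such that

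$$\sum_\pi\chi_\pi(i)^2=1\quad(i\in\mathcal V),\qquad \sum_\pi(\chi_\pi(i)-\chi_\pi(j))^2\le\eta^2\quad(ij\in\mathcal E). \tag{5}$$

Fix such a partition and an integer $T\ge1$. Let $J_\pi$ be the indicator function of $\{i:d(i,S_\pi)\le\ell T\}$.

Time is divided into blocks: $k=k_0+t$, where $T$ divides $k_0$ and $0\le t<T$. At time $k$ the memory holds a path $c:[0,t]\to\mathbb R^n$. For each patch it also holds a fictitious state $y^\pi(s)\in\mathbb R^n$ and a displacement $\xi^\pi(s)\in\mathbb R^n$, for $s\in(0,t]$. When $t=0$, the memory is erased and $c(0)=x_k^*$. Each sample consists of four steps.

1. *Extend the path to the measured state.* With $\zeta=x_k-c(t)$, set, for $s\in(t,t+1]$,
$$c(s)=c(t)+(s-t)\zeta,\qquad y^\pi(s)=J_\pi c(s),\qquad \xi^\pi(s)=\chi_\pi\zeta. \tag{6}$$

2. *Integrate the gain.* With $K^\pi=K(y^\pi)$, set
$$v(s)=u_k^*+\int_0^s\sum_\pi\chi_\pi K^\pi\xi^\pi\,ds',\qquad u_k=v(t+1). \tag{7}$$

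3. *Propagate.* With $A^\pi,B^\pi$ the Jacobians at $(y^\pi,J_\pi v)$, set
$$c_+=h(c,v),\qquad y^\pi_+=h(y^\pi,J_\pi v),\qquad \hat\xi^\pi=(A^\pi+B^\pi K^\pi)\xi^\pi. \tag{8}$$

4. *Redistribute the mismatch.* Set
$$\varpi=\partial_sc_+-\sum_\pi\chi_\pi\hat\xi^\pi,\qquad \xi_+^\pi=\hat\xi^\pi+\chi_\pi\varpi, \tag{9}$$
and store $(c_+,y_+^\pi,\xi_+^\pi)$.

All these functions are piecewise continuous, and $c,v$ are continuous and piecewise $C^1$. Derivatives at integer values of $s$ are taken from the left.

**Theorem 2.5.** *Suppose that network (2) satisfies Definitions 2.1 and 2.2 and that $G$ has an $(\eta,D)$-partition. Then controller (6)–(9) has radius $5D+2\ell T$. For every feasible reference, initial state and disturbance,*

$$|e_k|\le R\hat\rho^{\,k}|e_0|+R^2\sum_{j=0}^{k-1}\hat\rho^{\,k-1-j}|\nu_j|,\qquad \hat\rho=R^{1/T}(\rho+R\Lambda\eta). \tag{10}$$

*With the single patch $\chi\equiv1$ and $T=\infty$, estimate (10) holds with $\hat\rho=\rho$ under Definition 2.1 alone.*

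*Proof.* **Radius.** Unit $i$ stores its own block of $c$. One unit of $S_\pi$, the host, stores $y^\pi$ and $\xi^\pi$. Step 1 sends blocks of $c$ and $\zeta$ to the hosts, over distance at most $D+\ell T$. Step 2 sends $\chi_\pi K^\pi\xi^\pi$ back, over distance $D$. Step 3 sends $v_i$ to the hosts and $(c_i,v_i)$ to the units within range $\ell$, over distance at most $D+\ell T$. Step 4 needs two transmissions over distance $D$. The total is $5D+2\ell T$.

**Invariants.** After Step 1 we have $c(0)=x_k^*$ and $c(t+1)=x_k$. By (7) and (8),

$$c_+(0)=x^*_{k+1},\qquad c_+(t+1)=x_{k+1}-\nu_k. \tag{11}$$

Since $\sum_\pi\chi_\pi^2=1$, equations (6) and (9) establish and preserve the identity

$$\partial_sc=\sum_\pi\chi_\pi\xi^\pi. \tag{12}$$

Say that $s$ has *age* $j$ if it has passed through Step 3 exactly $j$ times. At age $j\le T$,

$$y_i^\pi(s)=c_i(s)\quad\text{whenever } d(i,S_\pi)\le\ell(T-j).$$

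This holds at age zero by (6). It passes from $j$ to $j+1$ because $h$ has range $\ell$ and $J_\pi v$ agrees with $v$ within distance $\ell T$ of $S_\pi$.

Step 3 is applied only at ages up to $T-1$. For $i\in S_\pi$, all arguments of $h_i$ are therefore the same at $(y^\pi,J_\pi v)$ as at $(c,v)$. Writing $A,B$ for the Jacobians at $(c,v)$, we obtain

$$\chi_\pi A^\pi=\chi_\pi A,\qquad \chi_\pi B^\pi=\chi_\pi B. \tag{13}$$

**The mismatch.** Substituting (7), (12) and (13) into $\partial_sc_+=A\,\partial_sc+B\,\partial_sv$ and (9) gives

$$\varpi=\sum_\pi(A\chi_\pi-\chi_\pi A)\xi^\pi+\sum_\pi(B\chi_\pi-\chi_\pi B)K^\pi\xi^\pi.$$

The $i$-th block of the first sum is $\sum_jA_{ij}\sum_\pi(\chi_\pi(j)-\chi_\pi(i))\xi^\pi_j$. By (5), the triangle inequality along a shortest path and the Cauchy–Schwarz inequality, its norm is at most

$$\eta\sum_jd(i,j)\|A_{ij}\|\Big(\sum_\pi|\xi_j^\pi|^2\Big)^{1/2}.$$

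A nonnegative matrix whose row and column sums are at most $a$ has norm at most $a$. Treating the second sum in the same way yields

$$|\varpi|\le\Lambda\eta\Big(\sum_\pi|\xi^\pi|^2\Big)^{1/2}. \tag{14}$$

**Contraction.** Define

$$U(s)=\Big(\sum_\pi\xi^{\pi\top}M(y^\pi)\xi^\pi\Big)^{1/2}.$$

Each $y^\pi$ evolves according to $h$, so (3) applies to every $\hat\xi^\pi$. Moreover, $\sum_\pi|\chi_\pi\varpi|^2=|\varpi|^2$. The triangle inequality and (14) give

$$U_+\le\rho U+\sqrt{\alpha_2}\,|\varpi|\le\rho_1U,\qquad \rho_1:=\rho+R\Lambda\eta.$$

At age zero, $U\le\sqrt{\alpha_2}|\zeta|$. At every age, (12) and the Cauchy–Schwarz inequality give $|\partial_sc|\le U/\sqrt{\alpha_1}$. A segment created with direction $\zeta$ therefore has length at most $R\rho_1^j|\zeta|$ at age $j\le T$.

By (11), the directions used within a block are $e_{k_0},\nu_{k_0},\nu_{k_0+1},\dots$. Summing the lengths gives

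$$|e_{k_0+t}|\le R\rho_1^t|e_{k_0}|+R\sum_{j=0}^{t-1}\rho_1^{t-1-j}|\nu_{k_0+j}|,\qquad 1\le t\le T. \tag{15}$$

Iterate (15) over the blocks. In the bound for $|e_k|$, the term $|e_0|$ acquires at most $1+k/T$ factors $R$. The term $|\nu_j|$ acquires at most $2+(k-1-j)/T$ such factors. This proves (10).

For a single patch, $y^\pi=c$ and $\varpi=0$ at all ages, without any coupling assumption. Then (15) holds for all $t$ with $\rho_1=\rho$. ∎

No separable metric need exist. For example, the two-unit system $x_{k+1}=Ax_k$ with $A=\begin{bmatrix}1&-1\\1&-1\end{bmatrix}$ has the DCCM $I+\rho^{-2}A^\top A$ for every $\rho\in(0,1)$. However, $A$ lengthens $(1,0)^\top$ in every diagonal metric.

For an individual unit, (1) permits an error that grows like $\sqrt{|\mathcal V|}$ when all units start with errors of order one. Locality removes this growth. Write $|e|_\infty=\max_i|e_i|$.

**Corollary 2.6.** *In Theorem 2.5, let $\nu=0$, $r=5D+2\ell T$ and $R_0=R\max_i|\mathcal B(i,T(r+\ell))|^{1/2}$. Then*

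$$|e_k|_\infty\le R_0\big(R_0^{1/T}(\rho+R\Lambda\eta)\big)^k|e_0|_\infty.$$

*Proof.* Fix the reference. For $t\le T$, the error $e_{i,k_0+t}$ depends on $e_{k_0}$ only through its blocks in $\mathcal B(i,T(r+\ell))$. Set the other blocks to zero and apply (15). This gives $|e_{k_0+t}|_\infty\le R_0\rho_1^t|e_{k_0}|_\infty$, which can be iterated. ∎

## 3. Graph Conditions for Distributed Contraction-based Control

The graph enters Theorem 2.5 only through $(\eta,D)$. This section evaluates that dependence for common topologies and identifies the graph classes on which localisation is possible.

### 3.1. Obtaining an Explicit Rate

A graph is *$\Gamma$-decomposable* if, for every $D>0$, it has a random partition into sets of diameter at most $D$ such that each ball $\mathcal B(i,D/\Gamma)$ lies in one set with probability at least $1/2$.

Graphs excluding a fixed minor are $\Gamma$-decomposable, with $\Gamma$ depending only on that minor [18, 19]. This covers all trees and planar graphs. Graphs with a bounded doubling constant, such as grids of fixed dimension, are $\Gamma$-decomposable with $\Gamma$ depending only on that constant [20].

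**Proposition 3.1.** *Suppose that the network satisfies Definitions 2.1 and 2.2 and that $G$ is $\Gamma$-decomposable. For every $r\ge\max\{10,4\ell\}$, a controller of radius $r$ achieves (10) with*

$$\hat\rho\le R^{8\ell/r}\Big(\rho+\frac{80\,\Gamma R\Lambda}{r}\Big)=\rho+O(1/r).$$

*The implied constant depends only on $\Gamma,R,\Lambda,\ell$.*

*Proof.* Let $t=D/\Gamma$. Index the patches by pairs $\pi=(\mathcal P,C)$, where $\mathcal P$ is a value of the random partition and $C\in\mathcal P$. Define

$$\psi_\pi(i)=\sqrt{\Pr(\mathcal P)}\,\min\{d(i,\mathcal V\setminus C),t\}.$$

The vector $\psi(i)=(\psi_\pi(i))_\pi$ has norm at least $t/\sqrt2$. For adjacent $i,j$, at most two sets of each $\mathcal P$ contribute to $\psi(i)-\psi(j)$, so $|\psi(i)-\psi(j)|\le\sqrt2$. Hence $\chi(i)=\psi(i)/|\psi(i)|$ satisfies

$$|\chi(i)-\chi(j)|\le\frac{2|\psi(i)-\psi(j)|}{|\psi(i)|}\le\frac{4\Gamma}{D}.$$

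Apply Theorem 2.5 with $D=\lfloor r/10\rfloor\ge r/20$ and $T=\lfloor r/(4\ell)\rfloor\ge r/(8\ell)$. ∎

### 3.2. A Necessary and Sufficient Condition

**Definition 3.2.** A class $\mathcal G$ of graphs has *property A* if, for every $\eta>0$, there is $D$ such that every $G\in\mathcal G$ has an $(\eta,D)$-partition.

For bounded degree, this is a standard form of Yu's property [11, 21]. Only the form stated here is used below. Families of expanders do not have it.

**Theorem 3.3.** *Let $\mathcal G$ be a class of graphs of degree at most $\Delta$, and let $\nu=0$. The following are equivalent.*

1. *$\mathcal G$ has property A.*
2. *For all constants $(\rho,\alpha_1,\alpha_2,\kappa,\ell,a,b)$ and every $\rho'\in(\rho,1)$, there is $r$ such that every network on a graph of $\mathcal G$ with these constants has a controller of radius $r$ achieving $|e_k|\le R(\rho')^k|e_0|$ for all feasible references and initial states.*
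3. *For all constants, there is $r$ such that every network on a graph of $\mathcal G$ with these constants has a controller of radius $r$ and a number $\delta>0$ for which $|e_0|\le\delta$ implies $\sup_k|e_k|\le1$ along every feasible reference.*

*Proof.* Under (i), choose $\eta$ and $T$ with $R^{1/T}(\rho+R\Lambda\eta)\le\rho'$. Theorem 2.5 then gives (ii). Statement (ii) gives (iii) with $\delta=1/R$. If (i) fails, then (iii) fails by Proposition 5.5 below. ∎

## 4. Controller Synthesis and Implementation

The pair $(M,K)$ can be sought from the convex condition of [1, Proposition 3.1], together with the bounds in Definitions 2.1 and 2.2. No sparsity constraints are added. Only $K$ and the model are used online, since $M$ does not appear in (6)–(9).

The memory was described in terms of curves, but it is erased every $T$ samples. It is therefore determined by finitely many measurements from the current block. An equivalent controller of the same radius $r$ simply stores and forwards those measurements. Its memory dimension is bounded in terms of $r$, $T$, the maximum degree and the unit dimensions.

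These are bounds on information. The offline synthesis, and the direct evaluation of a dense $K$ at a fictitious state, still involve the full model. No size-independent bound on computation is claimed.

## 5. Illustrative Examples and Lower Bounds

Both examples use a recycle loop in which the controller splits an error between two lines. The reference later determines which line is amplified. A centralised controller can identify the safe line in time, whereas a distributed controller cannot. The auxiliary symbols of Section 2.2 are reused with new meanings.

### 5.1. A Recycle Loop

Fix $\rho\in(0,1)$, an integer $L\ge1$ and a finite set $\mathcal I$. The states are vectors $z^0,\dots,z^L$, $p^1,\dots,p^L$ and $q^1,\dots,q^L$ in $\mathbb R^{\mathcal I}$, together with mode vectors $\sigma^0,\dots,\sigma^L$ and $\tau$. The input is $u=(v,w,w')$, with $v\in\mathbb R^{\mathcal I}$. With arrows denoting simultaneous updates, the dynamics are

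$$\begin{aligned}
&p^1\leftarrow\rho(z^0-v),\qquad q^1\leftarrow\rho v,\qquad \sigma^0\leftarrow w,\qquad \tau\leftarrow w',\\
&p^j\leftarrow\rho p^{j-1},\qquad q^j\leftarrow\rho q^{j-1}\qquad(2\le j\le L),\\
&\sigma^j\leftarrow\rho\sigma^{j-1},\qquad z^{j-1}\leftarrow\rho z^j\qquad(1\le j\le L),\\
&z^L\leftarrow\rho\,\Psi(p^L,q^L,\sigma^L,\tau).
\end{aligned} \tag{16}$$

Here $\Psi$ is smooth and $\Psi(0,0,\cdot,\cdot)=0$. The system is control affine, with a constant input matrix.

**Lemma 5.1.** *Let $\theta(\sigma)\in[0,1]^{\mathcal I}$ be smooth, let $0<\epsilon\le1\le C_1$, and set*

$$Q_\sigma(\delta p,\delta q)=\sum_{i\in\mathcal I}\Big(\frac{\delta p_i^2}{\theta_i(\sigma)+\epsilon}+\frac{\delta q_i^2}{1-\theta_i(\sigma)+\epsilon}\Big).$$

*Suppose that the differential of $\Psi$ everywhere satisfies*

$$|\delta\Psi|^2\le Q_\sigma(\delta p,\delta q)+C_1(|\delta\sigma|^2+|\delta\tau|^2). \tag{17}$$

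*Then (16) has a smooth DCCM with factor $\rho$ and with $\alpha_1=1/2$, $\alpha_2=\max\{1/\epsilon,C_1\}$ and $\kappa=1$.*

*Proof.* Take the metric

$$\sum_{j=0}^L|\delta z^j|^2+\sum_{j=1}^LQ_{\rho^{L-j}\sigma^j}(\delta p^j,\delta q^j)+C_1\Big(\sum_{j=0}^L|\delta\sigma^j|^2+|\delta\tau|^2\Big)$$

and the gain $\delta v_i=(1-\theta_i(\rho^L\sigma^0))\delta z_i^0$, $\delta w=0$, $\delta w'=0$. After one step, the $(p^1,q^1)$ term is

$$\rho^2\sum_i\Big(\frac{\theta_i^2}{\theta_i+\epsilon}+\frac{(1-\theta_i)^2}{1-\theta_i+\epsilon}\Big)(\delta z_i^0)^2\le\rho^2|\delta z^0|^2.$$

By (17), the new $z^L$ term is at most $\rho^2$ times the sum of the old $(p^L,q^L)$, $\sigma^L$ and $\tau$ terms. The new $\sigma^0$ and $\tau$ terms vanish. Every other term equals $\rho^2$ times its predecessor on the same line. Summing gives (3). ∎

We use references with $x_0^*=0$ and $v^*\equiv0$, so their $z,p,q$ components vanish. For $k\ge1$, (16) gives

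$$z^0_{k+2L+1}=\rho^{L+1}\Psi\big(\rho^L(z_k^0-v_k),\ \rho^Lv_k,\ \sigma^L_{k+L},\ \tau_{k+L}\big). \tag{18}$$

The reference values of the last two arguments are $\rho^Lw^*_{k-1}$ and $w'^*_{k+L-1}$. Also, $z_k^0=\rho z^1_{k-1}$ does not depend on the reference inputs at times $k-1$ and later.

**Lemma 5.2.** *Consider a network of range $\ell$ with $\nu=0$ and a controller of radius $r$. Fix $x_0$, $x_0^*$, $u_0^*,\dots,u^*_{k-2}$ and $u_k^*$. Then $u_{i,k}$ depends only on the blocks of $u^*_{k-1}$ in $\mathcal B(i,2r+\ell)$.*

*Proof.* All states and memories at time $k-1$ are fixed. Thus $\mu_{j,k}$ and $u_{j,k-1}$ depend on $u^*_{k-1}$ only within $\mathcal B(j,r)$. It follows that $x_{j,k}$ and $x^*_{j,k}$ depend on it only within $\mathcal B(j,r+\ell)$. Finally, $u_{i,k}$ uses only units $j\in\mathcal B(i,r)$. ∎

Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi=0$ on $(-\infty,1]$, $\phi=1$ on $[2,\infty)$ and $|\phi'|\le2$. Fix also a smooth function $\operatorname{sat}$, equal to the identity on $[-1,1]$, with $|\operatorname{sat}|\le2$ and $|\operatorname{sat}'|\le1$. Both act entrywise on vectors.

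### 5.2. A Chain of Units

**Proposition 5.3.** *For every $\rho\in(0,1)$ and integer $r\ge0$, there is a smooth control-affine network on a path, with constants*

$$(\rho,\alpha_1,\alpha_2,\kappa,\ell,a,b)=(\rho,\tfrac12,512,1,1,2,2),$$

*that has the following property. Suppose a controller of radius $r$ achieves $|e_k|\le C\hat\rho^{\,k}|e_0|$ for all feasible references and initial states, with $\nu=0$, $C\ge1$ and $\hat\rho<1$. Then*

$$\hat\rho\ge2^{1/(2r+3)}\rho\ge\rho+\frac{\rho\ln2}{2r+3}.$$

*Proof.* Use (16) with $L=r+1$, scalar variables, no $\tau$ or $w'$, and

$$\Psi=4\phi(\sigma)\operatorname{sat}(p)+4\phi(-\sigma)\operatorname{sat}(q).$$

On the path $0,\dots,2L$, place $z^j,p^j,q^j$ at unit $j$ and $\sigma^j$ at unit $2L-j$. Place $v$ at unit $0$ and $w$ at unit $2L$. The range is one, and (4) holds with $a=b=2$.

Near any $\sigma$, at most one summand of $\Psi$ is nonzero. Hence

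$$|\delta\Psi|^2\le32\phi(\sigma)^2\delta p^2+32\phi(-\sigma)^2\delta q^2+512\,\delta\sigma^2.$$

Let $\theta(\sigma)=1-\phi(\sigma+1)$. Then $\theta=0$ wherever $\phi(\sigma)\ne0$, and $\theta=1$ wherever $\phi(-\sigma)\ne0$. Thus Lemma 5.1 applies with $\epsilon=1/32$ and $C_1=512$.

Start from $z_0^1=1/C$, with all other states zero. Then $z_1^0>0$, and $|e_k|\le1$ for all $k$ and all references with $x_0^*=0$.

At each time $k=1+j(2L+1)$, $j=0,1,\dots$, consider the two choices $w^*_{k-1}=\pm3\rho^{-L}$. All other reference inputs are zero. Since $2L>2r+1$, Lemma 5.2 shows that $v_k$ is the same for both choices.

As the errors are at most one, $\operatorname{sat}$ acts as the identity in (18), and $\phi$ takes the value $0$ or $1$. The two choices therefore give

$$z^0_{k+2L+1}=4\rho^{2L+1}(z_k^0-v_k)\qquad\text{and}\qquad z^0_{k+2L+1}=4\rho^{2L+1}v_k.$$

One of these is at least $2\rho^{2L+1}z_k^0$. Making that choice in every round produces a reference with $z^0_{1+j(2L+1)}\ge(2\rho^{2L+1})^jz_1^0$ for all $j$. Hence $\hat\rho^{\,2L+1}\ge2\rho^{2L+1}$. ∎

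The references in this proof are bounded in time, but their amplitude grows with $r$. In the next example it does not.

### 5.3. Graphs without Property A

For a graph $H$ and $s\in[-1,1]^{E(H)}$, define the signed Laplacian $\mathcal L_s$ by

$$f^\top\mathcal L_sf=\sum_{ij\in E(H)}(f_i^2+f_j^2-2s_{ij}f_if_j).$$

Products of edge vectors are entrywise. The following lemma is proved in Appendix A.

**Lemma 5.4.** *Let $\mathcal G$ have degree at most $\Delta$ and lack property A. There are $t_0,\Delta',\gamma>0$ such that, for every integer $g\ge2$, there exist $G\in\mathcal G$, a nonempty graph $H$ on a subset of its vertices, and $s^0\in\{\pm1\}^{E(H)}$ with the following properties.*

*(a) $H$ has degree at most $\Delta'$ and no cycle of length at most $g$. Its edges join vertices at distance at most $t_0$ in $G$.*

*(b) There is a polynomial map $\vartheta:[-1,1]^{E(H)}\to[0,1]^{V(H)}$ such that*

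$$\mathcal L_s\ge\gamma\operatorname{diag}\vartheta(s),\qquad \mathcal L_{ss^0}\ge\gamma\,(I-\operatorname{diag}\vartheta(s)).$$

**Proposition 5.5.** *Let $\mathcal G$ have degree at most $\Delta$ and lack property A, and let $\rho\in(0,1)$. There are constants $(\rho,\alpha_1,\alpha_2,\kappa,\ell,a,b)$ such that, for every $r$, some smooth control-affine network on a graph of $\mathcal G$ has these constants and the following property.*

*For every controller of radius $r$ and every $\delta>0$, there are a feasible reference, with entries bounded by $3\rho^{-2}$, and an initial state such that $|e_0|\le\delta$ and $\sup_k|e_k|>1$, with $\nu=0$.*

*Proof.* **The network.** Take $t_0,\Delta',\gamma$ from Lemma 5.4, and set

$$C_2=1+\Delta'/\gamma,\qquad m=\lceil48\rho^{-10}C_2\rceil,\qquad \ell=mt_0.$$

Given $r$, apply the lemma with $g\ge\Delta'(\Delta+1)^{2r+\ell}$. Use (16) with $L=2$, $\mathcal I=V(H)$, $\sigma\in\mathbb R^{E(H)}$ and $\tau=(\tau',\tau'')\in\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I}$.

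Let $\omega(t)=\phi(t)-\phi(-t)$, $s=\omega(\sigma)$, $Y'=\operatorname{diag}\omega(\tau')$ and $Y''=\operatorname{diag}\omega(\tau'')$. Define

$$P_s=\Big(I-\frac{\mathcal L_s}{2\Delta'}\Big)^m,\qquad \Psi=4\rho^{-5}\big(Y'P_sY'\operatorname{sat}(p)+Y''P_{ss^0}Y''\operatorname{sat}(q)\big).$$

Place each vertex variable at its vertex and each edge variable at a fixed endpoint of its edge. Give every other unit of $G$ a scalar state with update $x_i\leftarrow0$ and metric weight one.

The range is $\ell$. The entries of the Jacobian of $\Psi$ are bounded in terms of $\Delta',m,\rho$, and so is the number of nonzero entries in each row and column. Thus $a$, $b$ and a bound on $\|\partial\Psi/\partial(\sigma,\tau)\|$ can be chosen independently of $r$.

**The metric.** Let $\theta(\sigma)=\vartheta(\omega(\sigma))$ and $\epsilon=1/m$. We have $0\le\mathcal L_s\le2\Delta'I$, and $t(1-t)^{2m}\le1/(2m)$ on $[0,1]$. Hence $P_s\mathcal L_sP_s\le(\Delta'/m)I$, and Lemma 5.4(b) gives

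$$P_s(\operatorname{diag}\theta+\epsilon I)P_s\le\frac{C_2}{m}I.$$

Equivalently, $\|P_s(\operatorname{diag}\theta+\epsilon I)^{1/2}\|^2\le C_2/m$, that is,

$$|P_sy|^2\le\frac{C_2}{m}\sum_i\frac{y_i^2}{\theta_i+\epsilon}\qquad\text{for all }y.$$

The same holds for $P_{ss^0}$, with $1-\theta_i$ in place of $\theta_i$. The right-hand sides do not increase when $y$ is multiplied by a diagonal matrix of norm at most one. Splitting $\delta\Psi$ into its $p$, $q$ and $(\sigma,\tau)$ parts gives

$$|\delta\Psi|^2\le48\rho^{-10}\frac{C_2}{m}\,Q_\sigma(\delta p,\delta q)+C_1(|\delta\sigma|^2+|\delta\tau|^2),$$

with $C_1\ge1$ independent of $r$. This implies (17), so Lemma 5.1 supplies a DCCM with constants independent of $r$.

**Instability.** Start with all entries of $z^1$ positive, all other states zero, and $|x_0|\le\delta$. Suppose that $\sup_k|e_k|\le1$ for every reference that starts at zero and has entries bounded by $3\rho^{-2}$.

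Consider a time $k=1+5j$, with the reference inputs before time $k-1$ already fixed. Draw $\lambda\in\{\pm1\}^{\mathcal I}$ uniformly and write $(\partial\lambda)_{ii'}=\lambda_i\lambda_{i'}$. Compare two scenarios, in which the other reference inputs at times $k-1,\dots,k+3$ are zero:

$$\begin{aligned}
\text{I:}&\quad w^*_{k-1}=3\rho^{-2}\,\partial\lambda,&& w'^*_{k+1}=(3\lambda,0),\\
\text{II:}&\quad w^*_{k-1}=3\rho^{-2}s^0\partial\lambda,&& w'^*_{k+1}=(0,3\lambda).
\end{aligned}$$

As the errors are at most one, $\omega$ takes its reference values in (18) and $\operatorname{sat}$ acts as the identity. Conjugation by $\operatorname{diag}\lambda$ turns $\mathcal L_{\partial\lambda}$ into the ordinary Laplacian, which annihilates the all-ones vector $\mathbf 1$. Therefore

$$\mathbf 1^\top z^0_{k+5}=\begin{cases}4\cdot\mathbf 1^\top(z_k^0-v_k)&\text{in scenario I},\\ 4\cdot\mathbf 1^\top v_k&\text{in scenario II}.\end{cases} \tag{19}$$

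By Lemma 5.2, $v_{i,k}$ depends only on the entries of $w^*_{k-1}$ placed in $\mathcal B(i,2r+\ell)$. These belong to at most $g$ edges of $H$, which must form a forest. On a forest, both $\partial\lambda$ and $s^0\partial\lambda$ are uniformly distributed. Thus each $v_{i,k}$ has the same expectation in the two scenarios.

The two expectations in (19) consequently sum to $4\cdot\mathbf 1^\top z_k^0$. Some scenario and some $\lambda$ therefore give

$$\mathbf 1^\top z^0_{k+5}\ge2\cdot\mathbf 1^\top z_k^0.$$

Since $\mathbf 1^\top z_1^0>0$, making such a choice in every round produces an unbounded error. This is a contradiction. ∎

## 6. Conclusion

For networks with finite-range Lipschitz coupling, the tracking guarantee of a global, uniformly bounded DCCM with bounded gain was extended to dynamic distributed controllers, without separability or sparsity conditions. On planar, excluded-minor and doubling graphs, the loss in the convergence factor is $O(1/r)$, and chains show that this order is optimal in the worst case. For bounded degree, property A determines exactly when size-independent communication always suffices. Memoryless controllers and state or input constraints were not treated.

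## Appendix A. Proof of Lemma 5.4

We use the signed Cheeger inequality (cf. [22]) in the following form. Consider a graph of degree at most $\Delta$, a signing $s$ with entries $\pm1$, and a real vector $f$. Suppose that

$$\sum_{ij}|y_i-s_{ij}y_j|\ge\varepsilon\sum_i|y_i|$$

for all $y$ with entries in $\{0,\pm1\}$ and support contained in that of $f$. Then

$$f^\top\mathcal L_sf\ge\frac{\varepsilon^2}{2\Delta}|f|^2. \tag{A.1}$$

To see this, take $y_i=\operatorname{sign}(f_i)\mathbf 1[f_i^2>t]$ and integrate over $t>0$. This gives

$$\varepsilon|f|^2\le\sum_{ij}\big|f_i|f_i|-s_{ij}f_j|f_j|\big|\le\sum_{ij}|f_i-s_{ij}f_j|(|f_i|+|f_j|)\le\sqrt{2\Delta\,f^\top\mathcal L_sf}\;|f|.$$

**Step 1: expansion of small sets.** We claim that there is $\varepsilon\in(0,1]$ with the following property. For every $n_0$, some $G\in\mathcal G$ has a nonempty induced subgraph $G'$ in which every nonempty set $F$ of at most $n_0$ vertices has more than $\varepsilon|F|$ boundary edges. This is essentially the theorem of [14] (see also [15]), and we include a proof for completeness.

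Suppose the claim is false. Fix an integer $Q\ge2$, set $\varepsilon=Q^{-Q-1}$, and take an $n_0$ for which the property fails. In any induced subgraph of any $G\in\mathcal G$, we can then repeatedly split off a set $F$ with $|F|\le n_0$ and at most $\varepsilon|F|$ boundary edges. Delete one endpoint of each such edge. This removes at most a fraction $\varepsilon$ of the vertices and leaves components of size at most $n_0$.

Now give the vertices of $G$ positive weights $W_i$ with sum one, and call $\lfloor\log_QW_i\rfloor$ the level of $i$. Make three deletions.

- Delete the lightest residue class of levels modulo $Q$. This costs weight at most $1/Q$.
- Delete each vertex that has a neighbour more than $Q$ times heavier. This costs at most $\Delta/Q$. The levels of remaining neighbours differ by at most one, so the weights within a remaining component differ by a factor of at most $Q^Q$.
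- Apply the unweighted deletion to each component. This costs at most $\varepsilon Q^Q=1/Q$.

By the minimax theorem, there is a random set $Z$ such that $\Pr(i\in Z)\le(\Delta+2)/Q$ for all $i$ and the components of $G-Z$ have at most $n_0$ vertices.

Take the patches $\sqrt{\Pr(Z)}\,\mathbf 1_C$, where $C$ is a component of $G-Z$ or a single vertex of $Z$. Adjacent vertices are separated only if one of them lies in $Z$. These patches therefore form an $(\eta,n_0)$-partition with $\eta^2=4(\Delta+2)/Q$. Since $Q$ is arbitrary, $\mathcal G$ has property A, which is a contradiction.

**Step 2: large girth.** Let $\lambda_0=1-\varepsilon^2/(4\Delta^2)$. Choose an integer $t_0$ with $\lambda_0^{t_0}\le1/12$, and set $\Delta'=(\Delta+1)^{t_0}$. Given $g$, take $G'$ from Step 1 with $n_0=(\Delta+1)^{t_0g}$, and let $N$ be its number of vertices.

Let $P=I-\mathcal L/(2\Delta)$, where $\mathcal L$ is the ordinary Laplacian of $G'$. This matrix is symmetric, stochastic and positive semidefinite. By (A.1), its principal submatrices of order at most $n_0$ have norm at most $\lambda_0$. A walk of length $t\le t_0g$ from $i$ stays in a ball of at most $n_0$ vertices, so $(P^t)_{ii}\le\lambda_0^t$.

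Let each vertex $i$ draw two endpoints from the distribution $P^{t_0}(i,\cdot)$, with all draws independent. This gives a multigraph with $2N$ edges. An edge between two given vertices can come from at most four draws, and the edges of a cycle come from distinct draws. Counting loops and double edges as cycles, the expected number of cycles of length at most $g$ is at most

$$\sum_{j=1}^g4^j\operatorname{tr}P^{t_0j}\le N\sum_{j\ge1}3^{-j}=N/2.$$

Choose an outcome with at most $N/2$ such cycles and delete one edge from each. The result $H_0$ is a simple graph that satisfies (a) and has $N_e\ge3N/2$ edges.

**Step 3: a frustrated signing.** The binary entropy of $1/20$ is less than $0.29$. The number of signings of $H_0$ that differ from some $\partial\lambda$, with $\lambda\in\{\pm1\}^N$, on at most $N_e/20$ edges is therefore at most

$$2^{N+0.29N_e}<2^{N_e}.$$

Hence some signing $s^0$ differs from every $\partial\lambda$ on more than $N/20$ edges.

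Starting from $H_0$, repeat the following operation for as long as possible. Find a nonzero $y$, with entries in $\{0,\pm1\}$, such that in the current graph

$$\sum_{ij}|y_i-s^0_{ij}y_j|<\frac1{20}\sum_i|y_i|.$$

Set $\lambda=y$ on the support of $y$, and remove that support from the graph.

Each removed edge either satisfies $s^0_{ij}=\lambda_i\lambda_j$ or contributes at least one to the left-hand side. If all vertices were removed, $\partial\lambda$ would differ from $s^0$ on fewer than $N/20$ edges. Thus a nonempty induced subgraph $H$ remains. It satisfies (a), and (A.1) gives, on $H$,

$$\mathcal L_{s^0}\ge2\gamma I,\qquad \gamma=\frac1{1600\Delta'}. \tag{A.2}$$

**Step 4: splitting the spectral gap.** For vectors $f,f'$, define

$$\Phi(f,f')=\frac{f\otimes f'}{\max\{|f|,|f'|\}},\qquad \Phi(0,0)=0.$$

This map is odd in each argument and has norm $\min\{|f|,|f'|\}$. It is also 1-Lipschitz in each argument. Indeed, for fixed $f'\ne0$, it is the projection of $f$ onto the ball of radius $|f'|$, tensored with a unit vector, and the other argument is symmetric.

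Fix $s\in\{\pm1\}^{E(H)}$ and vectors $f_i,f_i'$ for $i\in V(H)$. Oddness gives

$$s^0_{ij}\Phi(f_j,f_j')=\Phi(s_{ij}f_j,\ s_{ij}s^0_{ij}f_j').$$

Apply (A.2) to each coordinate of $\Phi(f_i,f_i')$ and use the Lipschitz property. This yields

$$\gamma\sum_i\min\{|f_i|^2,|f_i'|^2\}\le\sum_{ij}\big(|f_i-s_{ij}f_j|^2+|f_i'-s_{ij}s^0_{ij}f_j'|^2\big).$$

In terms of Gram matrices, for all positive semidefinite $X,X'$,

$$\max_{\vartheta\in[0,1]^{V(H)}}\Big\{\operatorname{tr}\big[(\mathcal L_s-\gamma\operatorname{diag}\vartheta)X\big]+\operatorname{tr}\big[(\mathcal L_{ss^0}-\gamma(I-\operatorname{diag}\vartheta))X'\big]\Big\}\ge0.$$

The expression is affine in $\vartheta$ and linear in $(X,X')$. Apply the minimax theorem on the compact convex set where $\operatorname{tr}X+\operatorname{tr}X'=1$. It gives a single $\vartheta(s)$ for which the expression is nonnegative for all $X,X'$. This is (b) at the vertices of the cube $[-1,1]^{E(H)}$.

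For general $s$, let $S$ have independent $\pm1$ entries with mean $s$, and define $\vartheta(s)=\mathbb E\,\vartheta(S)$. This is a polynomial with values in $[0,1]^{V(H)}$. Since $\mathcal L_s$ and $\mathcal L_{ss^0}$ are affine in $s$, taking expectations proves (b) on the whole cube. ∎
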